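# The ordering of expected order statistics determines a distribution up to location and scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a cumulative distribution function, and let $\mu_{j:m}$ be the expected $j$-th order statistic in a sample of size $m$ from $F$. By a theorem of Hoeffding, these numbers determine $F$. We prove that their ordering alone determines $F$ up to location and scale, even if $m$ is restricted to an arbitrary infinite set. We only need some order statistic to be integrable, so $F$ may be discrete, singular or heavy-tailed. The proof rests on a converse of Jensen's inequality for order statistics. This converse also shows that the bounds on $F(\mu_{j:m})$ used by Lando and Benjrada to test convex-ordered families characterise these families, as van Zwet proved for twice continuously differentiable distribution functions. One sample size, however large, does not suffice even for an approximate characterisation, whereas two well-separated sample sizes do. As an application, the statistics of Lando and Benjrada yield goodness-of-fit tests that are consistent against every continuous alternative with a moment of some positive order.

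## 1. Introduction

Many shape constraints of nonparametric statistics compare the cumulative distribution function (CDF) of interest $F$ with a reference CDF $G$. The *convex-ordered* families $\mathcal F_G^{cx}$ and $\mathcal F_G^{cv}$ consist of those $F$ for which $G^{-1}\circ F$ is convex or concave, respectively. Uniform, exponential and log-logistic references give the distributions with monotone density, hazard rate and odds rate. Write $\mu_{j:m}(F)$ for the expected order statistics of $F$, and put $\pi^F_{j:m}=F(\mu_{j:m}(F))$. By Jensen's inequality,
$$F\in\mathcal F_G^{cx}\quad\Longrightarrow\quad \pi^F_{j:m}\le\pi^G_{j:m}.\tag{1}$$
Lando and Benjrada (2025) turned (1) into a class of tests, which estimate the vector $\mathbf v_m^F=(\pi^F_{1:m},\dots,\pi^F_{m:m})$ and compare it with $\mathbf v_m^G$. They prove consistency when $F$ and $G$ are known to be ordered. Their simulations also show that the tests can react to a non-monotone hazard rate, which raises the question of how much of $F$ these vectors retain.

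The information they carry is ordinal. If $F$ is continuous and its support is an interval, then $\pi^F_{j:m}$ is the limit, as $n\to\infty$, of the proportion of ranks $k$ with $\mu_{k:n}\le\mu_{j:m}$. We therefore ask: *if we only know which expected order statistics are larger than which, do we know the distribution up to location and scale?*

The classical characterisations use the values of the expected order statistics. Hoeffding (1953) showed that the uniform law on $\mu_{1:m},\dots,\mu_{m:m}$ converges to $F$, and Chan (1967) and Arnold and Meeden (1975) found smaller sets of values that suffice. Lando and Tedesco (2026) developed an empirical version of Hoeffding's construction. The closest work to ours is that of van Zwet (1962, 1964). He proved (1), and also its converse when both CDFs are strictly increasing and twice continuously differentiable on their supports. This answers our question within that smooth class. Arab et al. (2025) studied the bounds (1) for specific families and obtained a characterisation of the log-logistic law, and Arab et al. (2026) extended the bounds to generalised order statistics.

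Smoothness matters here for the following reason. In the smooth case, $\pi^F_{j:m}-\pi^G_{j:m}$ is of order $1/m$, and its leading term contains the second derivative of $G^{-1}\circ F$. But the points at which $F$ is evaluated are also about $1/m$ apart. Hence bounded oscillations of the density can cancel the effect of curvature exactly. For singular or discrete distributions, no such expansion is available.

We answer the question affirmatively for all distributions that have a finite expected order statistic. Section 2 fixes the notation. In Section 3 we state a converse of Jensen's inequality for the order statistics of an arbitrary distribution (Theorem 1). From it we derive the ordinal version of Hoeffding's theorem (Theorem 2) and the converse of (1) without smoothness (Theorem 3). We then show that one sample size gives no uniform approximation, while two do (Proposition 2 and Theorem 4). Section 4 applies these results to goodness-of-fit testing. All proofs are in Appendix A.

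## 2. Preliminaries

### 2.1 Notations

Monotonicity is meant in the weak sense. For a CDF $F$, let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, $0<u<1$, and let $I_F$ be the interior of the convex hull of its support. A *gap* of $F$ is a connected component of $I_F\setminus\operatorname{supp}F$. The location-scale family of $G$, with positive scale, is denoted by $\mathcal G$.

Let $B_{j:m}$ have the beta distribution with parameters $j$ and $m-j+1$, and density $f_{B_{j:m}}$. If $X\sim F$, then $X_{j:m}=_dF^{-1}(B_{j:m})$. We define $\mu_{j:m}(F)=\mathbb EX_{j:m}$ and $\pi^F_{j:m}$ whenever $X_{j:m}$ is integrable. A rank $j$ is *$\gamma$-central* if $\gamma m\le j\le(1-\gamma)m$.

For $M>0$ and a positive integer $r$, let
$$\mathcal K(M,r)=\{F:\ |F^{-1}(u)|\le M(u(1-u))^{-r}\text{ for all }u\in(0,1)\},$$
and let $\mathcal M$ be the union of these sets. Each $\mathcal K(M,r)$ is weakly compact. By dominated convergence, $\mu_{j:m}$ is finite and weakly continuous on it for $r<j\le m-r$. Markov's inequality gives
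$$\mathbb E|X|^{1/r}\le M^{1/r}\quad\Longrightarrow\quad F\in\mathcal K(M,r).\tag{2}$$
If some $X_{j:m}$ is integrable, then $\mathbb P(X>x)^m\le\mathbb P(X_{j:m}>x)=O(1/x)$, and similarly for the left tail. Thus $F\in\mathcal M$ if and only if some order statistic is integrable, or equivalently $\mathbb E|X|^\epsilon<\infty$ for some $\epsilon>0$.

### 2.2 Bounds for convex-ordered families

A *reference CDF* is a continuous $G\in\mathcal M$ without gaps. It need not have a density. To allow for arbitrary $F$, we define the families through the inverse transformation.

**Definition 1.** For a reference CDF $G$, we write $F\in\mathcal F_G^{cx}$ if $F^{-1}\circ G$ is concave on $I_G$, and $F\in\mathcal F_G^{cv}$ if it is convex on $I_G$.

For continuous $F$ without gaps, this is the definition given in the Introduction. The following bounds are known (van Zwet, 1964; Arab et al., 2025).

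**Proposition 1.** *Let $G$ be a reference CDF and let $F$ be non-degenerate. Whenever both sides are defined, $\pi^F_{j:m}\le\pi^G_{j:m}$ if $F\in\mathcal F_G^{cx}$, and $\pi^F_{j:m}\ge\pi^G_{j:m}$ if $F\in\mathcal F_G^{cv}$.*

## 3. Identifying a distribution from its expected order statistics

### 3.1 A converse of Jensen's inequality

The order statistics of any one distribution are enough to detect every failure of convexity.

**Theorem 1.** *Let $Z\sim H\in\mathcal M$, and let $\phi:\mathbb R\to\mathbb R$ be Lipschitz and affine on each gap of $H$. If $\phi$ is not convex on $I_H$, there exist $\gamma>0$ and $m_0$ such that, for every $m\ge m_0$, some $\gamma$-central rank $j$ satisfies*
$$\mathbb E\phi(Z_{j:m})<\phi(\mathbb EZ_{j:m}).$$

The condition on gaps cannot be dropped, because lowering $\phi$ inside a gap preserves all of Jensen's inequalities. The Lipschitz condition places no restriction on the distributions that we compare below. Indeed, both $F^{-1}$ and $G^{-1}$ are Lipschitz functions of $F^{-1}+G^{-1}$.

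### 3.2 The ordering of the expected order statistics

Our main result says that two distributions of different shapes always disagree strictly on some comparison.

**Theorem 2.** *Let $F,G\in\mathcal M$ be any non-degenerate CDFs, with $F\notin\mathcal G$. There exists $m_0$ such that, for every $m\ge m_0$ and all sufficiently large $n$, there are ranks $j$ and $k$ for which the four expectations below are finite and*
$$\big(\mu_{j:m}(F)-\mu_{k:n}(F)\big)\big(\mu_{j:m}(G)-\mu_{k:n}(G)\big)<0.$$

Finitely many sample sizes allow only finitely many orderings. So we can say exactly which sets of sample sizes are sufficient.

**Corollary 1.** *Let $S$ be a set of positive integers. The ordering of the finite values $\mu_{j:m}(F)$, $m\in S$, $1\le j\le m$, determines every non-degenerate $F\in\mathcal M$ up to location and scale if and only if $S$ is infinite.*

For example, suppose that we know how all $k$-out-of-$m$ systems, with $m$ in an infinite set, rank by mean lifetime. Then we know the lifetime distribution of their independent and identically distributed components, apart from the origin and the unit of time.

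### 3.3 The non-exceedance probabilities

We now reverse Proposition 1.

**Theorem 3.** *Let $G$ be a reference CDF and let $X\sim F\in\mathcal M$. There exist $\gamma>0$ and $m_0$ such that, for every $m\ge m_0$:*

1. *if $F\notin\mathcal F_G^{cx}$, then $\mathbb P(X<\mu_{j:m}(F))>\pi^G_{j:m}$ for some $\gamma$-central $j$;*
2. *if $F\notin\mathcal F_G^{cv}$, then $\mathbb P(X\le\mu_{j:m}(F))<\pi^G_{j:m}$ for some $\gamma$-central $j$.*

**Corollary 2.** *Let $G$ be a reference CDF, let $F\in\mathcal M$ be non-degenerate, and let $S$ be infinite. Consider all pairs $(j,m)$ with $m\in S$ for which $\pi^F_{j:m}$ and $\pi^G_{j:m}$ are defined. Then:*

1. *$F\in\mathcal F_G^{cx}$ if and only if $\pi^F_{j:m}\le\pi^G_{j:m}$ for all these pairs;*
2. *$F\in\mathcal F_G^{cv}$ if and only if $\pi^F_{j:m}\ge\pi^G_{j:m}$ for all these pairs;*
3. *$F\in\mathcal G$ if and only if $\pi^F_{j:m}=\pi^G_{j:m}$ for all these pairs.*

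In particular, the inequalities themselves force the regularity that members of these families possess. For instance, a non-degenerate $F$ with finite mean has an increasing hazard rate as soon as
$$F(\mu_{j:m})\le1-\exp\Big(-\sum_{k=m-j+1}^m\frac1k\Big),\qquad j=1,\dots,m,$$
holds for infinitely many $m$.

Unlike Theorem 2, part 3 of Corollary 2 needs some assumption on $G$. Let $F_c$ be uniform on $\{-1,0,c\}$, with $1\le c\le2$, so that
$$\mu_{j:m}(F_c)=c\,\mathbb P(B_{j:m}>2/3)-\mathbb P(B_{j:m}\le1/3).$$
Since $f_{B_{j:m}}(u)/f_{B_{j:m}}(1-u)=(u/(1-u))^{2j-m-1}$, the ratio of the first probability to the second is at least $1$ if $2j>m$, and less than $1/2$ otherwise. Hence $\pi^{F_c}_{j:m}$ equals $2/3$ in the first case and $1/3$ in the second, whatever $c$ is. These distributions share all their non-exceedance probabilities, although Theorem 2 distinguishes them. We do not know whether this can happen for continuous distributions with gaps.

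### 3.4 One and two sample sizes

One might expect that a single large $m$ gives an approximate version of Corollary 2. This fails even for the uniform reference $U$, for which $\pi^U_{j:m}=j/(m+1)$.

**Proposition 2.** *Let $q\in C^\infty[0,1]$ satisfy $\min q'>0$ and $3\|q''\|_\infty\le\min q'$. For every $m$ there is a CDF $F_m$, with a smooth and strictly increasing quantile function, such that*
$$\mathbf v_m^{F_m}=\mathbf v_m^U\qquad\text{and}\qquad\|F_m^{-1}-q\|_\infty\le\frac{\|q''\|_\infty}{4(m+2)}.$$

With $q(u)=u+(u-1/2)^3/9$, the CDFs $F_m$ converge to a CDF that is neither convex nor concave on its support. A second sample size rules out this behaviour. Let $d_L$ be the Lévy distance.

**Theorem 4.** *Let $G\in\mathcal K(M,r)$ be a reference CDF. Let $\mathcal A_m$ be the set of $F\in\mathcal K(M,r)$ such that $\mathbb P(X<\mu_{j:m}(F))\le\pi^G_{j:m}$ for $r<j\le m-r$, where $X\sim F$. Then*
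$$\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal A_m\cap\mathcal A_n}d_L(F,\mathcal F_G^{cx})=0.$$

Reflecting both distributions gives the corresponding result for $\mathcal F_G^{cv}$. The two sample sizes have different roles: the larger one excludes rapid oscillations, after which the smaller one detects the sign of the curvature. The proof uses compactness and gives no rate.

## 4. A class of goodness-of-fit tests

We now test the null hypothesis $F\in\mathcal F_G^{cx}$ against its complement, where $G$ is a reference CDF and $F$ is continuous. The family $\mathcal F_G^{cv}$ is treated symmetrically. Tests of this hypothesis based on greatest convex minorants were studied by Lando et al. (2023). Our aim is to show that tests based on expected order statistics miss no continuous alternative in $\mathcal M$.

Let $\mathbb F_n$ and $\mathbb G_n$ be the empirical CDFs of samples of size $n\ge2$ from $F$ and $G$. Let $\widetilde{\mathbb F}_n$ interpolate the points $(X_{i:n},i/n)$ linearly, and define $\widetilde{\mathbb G}_n$ likewise. Fix $p\in[1,\infty)$ and a positive integer $r$ with $\int|y|^{1/r}dG(y)<\infty$. For $m>2r$, put
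$$T_m(\mathbb F_n)=\bigg(\sum_{j=r+1}^{m-r}\big(\widetilde{\mathbb F}_n(\mu_{j:m}(\mathbb F_n))-\pi^G_{j:m}\big)_+^p\bigg)^{1/p}.$$
This is the constrained statistic $T^{G-}_{m,\ell,p}$ of Lando and Benjrada (2025), with $\ell=m-2r$. Given a non-empty set $S$ of integers greater than $2r$, and weights $\omega_m>0$ with $\sum_{m\in S}m\omega_m<\infty$, define
$$T_S=\sum_{m\in S}\omega_mT_m.$$
We reject when $T_S(\mathbb F_n)>c_{n,\alpha}$, where $c_{n,\alpha}$ is the $(1-\alpha)$-quantile of $T_S(\mathbb G_n)$.

### 4.1 Finite sample properties

The level is controlled by the coupling used in Lemma 1 of Lando and Benjrada (2025).

**Proposition 3.** *If $F\in\mathcal F_G^{cx}$ is continuous, then $\mathbb P(T_S(\mathbb F_n)>c_{n,\alpha})\le\alpha$ for every $n\ge2$.*

### 4.2 Asymptotic properties

Theorem 3 gives consistency without any ordering between $F$ and $G$.

**Proposition 4.** *Let $F\in\mathcal M\setminus\mathcal F_G^{cx}$ be continuous. There exists $m_0$ such that $\mathbb P(T_S(\mathbb F_n)>c_{n,\alpha})\to1$ whenever $S$ contains an integer $m\ge m_0$. In particular, if $S$ is infinite, the test is consistent against every such $F$.*

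The discarded ranks depend only on $G$. Hence the tail index of $F$ need not be known or estimated.

## Appendix A. Proofs

To prove Theorem 1, we add a convex function to $\phi$ and examine an interior maximum of the sum. This is the classical maximum principle argument, as used for monotone schemes by Barles and Souganidis (1991). The difficulty is that the maximum may lie between two consecutive expected order statistics, which causes an error as large as the effect being measured.

Lemma 2 constructs, for an arbitrary distribution, a convex function with slopes in a short interval whose Jensen gaps exceed these spacings. Lemma 3 localises the argument. Together they show that the local defect of convexity of $\phi$ is at most a small multiple of itself (Lemma 4).

### A.1 Jensen gaps and expected spacings

For a given $m$, write
$$\beta_k(u)=\binom mku^k(1-u)^{m-k},\qquad P_j(u)=\mathbb P(B_{j:m}\le u)=\sum_{k\ge j}\beta_k(u),\qquad\bar P_j=1-P_j.$$
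The binomial tail inequality of Hoeffding (1963) gives
$$P_j(u)\le e^{-2m(u-j/m)^2}\ \text{ if }u\le j/m,\qquad\bar P_j(u)\le e^{-2m(u-j/m)^2}\ \text{ if }u\ge j/m.\tag{3}$$

**Lemma 1.** *For $0<\tau<1/2$ there are $A=A_\tau\ge1$ and $m_\tau$ with the following property. If $m\ge m_\tau$, both $u$ and $j/m$ lie in $[\tau,1-\tau]$, and $d=m^{-1/2}+|u-j/m|$, then*
$$\beta_j(u)\le Ad\min\{P_{j+1}(u),\bar P_j(u)\},\qquad\max\{|(\log P_j)'(u)|,\,|(\log\bar P_j)'(u)|\}\le Amd.$$

*Proof.* Let $N=\lceil1/d\rceil\le\sqrt m+1$ and $|k-j|\le N$. For large $m$, the number $(k+1)/(m+1)$ lies in $[\tau/2,1-\tau/2]$ and within $3d$ of $u$. Therefore, for some constant $c_\tau$,
$$\Big|\log\frac{\beta_{k+1}(u)}{\beta_k(u)}\Big|=\Big|\operatorname{logit}u-\operatorname{logit}\frac{k+1}{m+1}\Big|\le c_\tau d.$$
Since $Nd\le3$, we obtain $\beta_k(u)\ge e^{-3c_\tau}\beta_j(u)$. Summing over the $N$ indices on either side of $j$ proves the first bound. After enlarging $A$, the second follows from $P_j'(u)=j\beta_j(u)/u$. ∎

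The constant in the next lemma does not depend on the distribution or on $m$.

**Lemma 2.** *Let $\tau\le a<b\le1-\tau$ and $m\ge\max\{m_\tau,(b-a)^{-2}\}$. Let $W$ take values in $[s,t]$, where $s<t$, and suppose that its CDF $V$ satisfies $a\le V\le b$ on $(s,t)$. Put $\nu_j=\mathbb EW_{j:m}$ and $\Delta_j=\nu_{j+1}-\nu_j$. There is a constant $C_\tau$, depending only on $\tau$, for which the following hold.*

1. *There is a convex Lipschitz function $\psi$, with $0\le\psi'\le C_\tau(b-a)$, such that*
$$\mathbb E\psi(W_{j:m})-\psi(\nu_j)\ge\Delta_j\qquad\text{whenever }a\le j/m\le b.$$
2. *If $a\le j/m\le b$ and $\nu_j\le x\le\nu_{j+1}$, then $\Delta_j\le C_\tau\,\mathbb E(W_{j:m}-x)_+$.*

*Proof.* We consider ranks with $a\le j/m\le b$. The $\nu_j$ are strictly increasing and lie in $(s,t)$. Define
$$K_j(x)=\mathbb E(W_{j:m}-x)_+-(\nu_j-x)_+.$$
This function vanishes at $s$ and $t$. Almost everywhere, its derivative is $P_j(V)>0$ on $(s,\nu_j)$ and $-\bar P_j(V)<0$ on $(\nu_j,t)$. Put
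$$k_j=K_j(\nu_j),\qquad u_j=V(\nu_j),\qquad d_j=m^{-1/2}+|u_j-j/m|,$$
and let $J_j=[y_j,z_j]\subset(s,t)$ be the interval on which $K_j\ge k_j/4$.

*Step 1: a bound for the spacing.* Lemma 1 and Fubini's theorem give
$$\Delta_j=\int_s^t\beta_j(V(x))\,dx\le A\int_s^t\big(d_j+|V(x)-u_j|\big)|K_j'(x)|\,dx=2Ad_jk_j+A\int_{(s,t)}K_j\,dV.\tag{4}$$
To absorb the first term, we shall find a measure of mass $O(b-a)$ that gives mass at least $d_j$ to every $J_j$.

*Step 2: disjoint intervals.* Suppose that $i<j$ and $J_i\cap J_j=\emptyset$, so that $z_i<y_j$. We claim that
$$L:=\frac{j-i}m+V(z_j)-V(y_i)>\frac d{64A},\qquad\text{where }d=\max\{d_i,d_j\}.\tag{5}$$
Assume the contrary. The numbers $u-h/m$, with $u\in[V(y_i),V(z_j)]$ and $h\in\{i,j\}$, all lie in one interval of length $L$. Hence $m^{-1/2}+|u-h/m|\le2d$ for all of them. By Lemma 1, each of the four functions $P_h(V)$, $\bar P_h(V)$ varies on $[y_i,z_j]$ by a factor of at most
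$$e^{2AmdL}\le e^{md^2/32}=:R.$$
Integrating $K_i'$ over $[\nu_i,z_i]$ and over $J_j$, we get
$$\bar P_i(u_i)(z_i-\nu_i)\ge\tfrac34k_i=3K_i(z_i)\ge3R^{-1}\bar P_i(u_i)|J_j|.$$
Thus $z_i-\nu_i\ge3|J_j|/R$. Integrating $K_i'$ over the two parts of $J_i$, we also get
$$P_i(u_i)(\nu_i-y_i)\ge\tfrac34k_i\ge R^{-1}\bar P_i(u_i)(z_i-\nu_i).$$
Adding $P_i(u_i)(z_i-\nu_i)$ to both sides shows that $P_i(u_i)|J_i|\ge(z_i-\nu_i)/R$. This proves the first of the inequalities
$$P_i(u_i)|J_i|\ge3R^{-2}|J_j|,\qquad\bar P_j(u_j)|J_j|\ge3R^{-2}|J_i|.$$
The second follows in the same way from $K_j$, with left and right exchanged. Multiplying them,
$$P_i(u_i)\bar P_j(u_j)\ge9e^{-md^2/8}.\tag{6}$$
If $md^2\le16$, the right-hand side exceeds $1$, which is impossible. Otherwise $m^{-1/2}<d/4$. Then $u_i-i/m$ and $u_j-j/m$ have the same sign, and both have modulus at least $d/2$. By (3), one of the two factors on the left of (6) is at most $e^{-md^2/2}$, again a contradiction. This proves (5).

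*Step 3: construction of $\psi$.* Take a family of at least two pairwise disjoint intervals $J_j$, and apply (5) to its consecutive members. The corresponding values of $L$ sum to at most $3(b-a)$. Hence the sum of the $d_j$ over the family is at most $384A(b-a)$. The same bound holds for a single interval, since $d_j\le2(b-a)$.

We now use the standard duality between packing and piercing intervals. Let $w(x)$ be the largest value of $\sum d_j$ over families of pairwise disjoint intervals $J_j\subset(-\infty,x]$, the empty family included. Then $w$ is an increasing, right-continuous step function, bounded by $384A(b-a)$. Moreover, $w(z_j)\ge w(y_j-)+d_j$, so that $\int K_j\,dw\ge d_jk_j/4$.

The measure $\rho=A(dV+8\,dw)$ on $(s,t)$ has mass at most $A(1+3072A)(b-a)$. For $\psi(x)=\int(x-y)_+\,\rho(dy)$, inequality (4) yields
$$\mathbb E\psi(W_{j:m})-\psi(\nu_j)=\int K_j\,d\rho\ge\Delta_j.$$
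This proves part 1.

*Step 4: part 2.* Here $K_j(x)=\mathbb E(W_{j:m}-x)_+$. Lemma 1, with $d\le2$, gives $\int_x^t\beta_j(V)\le2AK_j(x)$. Since $x\le\nu_{j+1}$, it also gives
$$\int_s^x\beta_j(V)\le2A\,\mathbb E(x-W_{j+1:m})_+\le2A\,\mathbb E(W_{j+1:m}-x)_+=2A\Big(K_j(x)+\int_x^t\beta_j(V)\Big).$$
Adding the two bounds, we get $\Delta_j\le4A(1+A)K_j(x)$. ∎

### A.2 A maximum principle

For a Lipschitz function $f$ on an open interval $I$, define its *defect of convexity* by
$$\Theta(f;I)=\operatorname*{ess\,sup}_{x,y\in I,\ x<y}\big(f'(x)-f'(y)\big)_+.$$
It vanishes exactly when $f$ is convex on $I$, and adding a convex function to $f$ does not increase it. If $I$ and $I'$ intersect, then $\Theta(f;I\cup I')\le\Theta(f;I)+\Theta(f;I')$.

For later use in Theorem 4, we let the distribution vary with the sample size. A sequence $(H_n,\phi_n,m_n)$ is *admissible, with limit $H$*, if:

- all $H_n$ belong to one set $\mathcal K(M,r)$, and $H_n\to H$ weakly;
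- each $\phi_n$ is $1$-Lipschitz on $\mathbb R$, and $m_n\to\infty$;
- for each $\gamma>0$ and all large $n$, we have $\mathbb E\phi_n(Z_{j:m_n})\ge\phi_n(\mathbb EZ_{j:m_n})$ for every $\gamma$-central $j$, where $Z\sim H_n$.

Given $s<t$, we put $m=m_n$ and $W=\min\{\max\{Z,s\},t\}$, and define $\nu_j$ and $\Delta_j$ as in Lemma 2. Their dependence on $n$ is left implicit. The CDF of $W$ equals $H_n$ on $(s,t)$.

**Lemma 3.** *Take an admissible sequence and points $s<t$ of $\operatorname{supp}H$. Let $\psi_n$ be convex Lipschitz functions, and let $x_n$ maximise $f_n=\phi_n+\psi_n$ over $[s,t]$. Suppose that, for some $0<a\le b<1$, some $\eta>0$ and all large $n$,*
$$a\le H_n\le b\ \text{ on }(s,t),\qquad f_n\le f_n(x_n)-\eta\ \text{ on }[s,s+\eta]\cup[t-\eta,t].\tag{7}$$
*Then, for large $n$, there is a rank $j=j_n$ with $\nu_j\le x_n\le\nu_{j+1}$ and*
$$\mathbb E\psi_n(W_{j:m})-\psi_n(\nu_j)<\Theta(f_n;(s,t))\,\Delta_j.$$
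*All limit points of $j_n/m_n$ lie in $[a,b]$.*

*Proof.* We have $s+\eta<x_n<t-\eta$, while
$$\nu_j-s\le(t-s)\bar P_j(a),\qquad t-\nu_j\le(t-s)P_j(b).$$
By (3), for large $n$ there is a rank $j$ with $\nu_j\le x_n\le\nu_{j+1}$, and the limit points of $j/m$ lie in $[a,b]$. For this rank, put
$$e_n=\mathbb E(s-Z_{j:m})_++\mathbb E(Z_{j:m}-t)_+,\qquad p_n=\mathbb P(Z_{j:m}\le s+\eta)+\mathbb P(Z_{j:m}\ge t-\eta).$$
We first show that $p_n>0$ and $e_n=o(p_n)$.

Fix $0<\epsilon<\eta$. Since $s\in\operatorname{supp}H$, we can choose
$$H(s-\epsilon)<v_0<v_1<v_2<v_3<H(s+\epsilon/2).$$
For large $n$, we have $H_n(s-\epsilon)<v_0$ and $H_n(s+\epsilon)>v_3$. Hence
$$\eta<\nu_{j+1}-s\le\epsilon+(t-s)\bar P_{j+1}(v_3),$$
and (3) implies that $\liminf j/m\ge v_3$. Let $g(u)=u^{-r}f_{B_{j:m}}(u)$. There is $c>0$ such that, for large $n$,
$$(\log g)'(u)=\frac{j-mu-(r+1)(1-u)}{u(1-u)}\ge cm,\qquad0<u\le v_2.$$
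On $(0,v_0]$ we have $|s-H_n^{-1}(u)|\le M'u^{-r}$, with $M'$ independent of $n$. Write $Z_{j:m}=H_n^{-1}(B_{j:m})$ and separate the event $B_{j:m}\le v_0$. This gives
$$\mathbb E(s-Z_{j:m})_+\le\epsilon\,\mathbb P(Z_{j:m}\le s+\eta)+M'g(v_0).$$
On the other hand,
$$\mathbb P(Z_{j:m}\le s+\eta)\ge\int_{v_1}^{v_2}u^rg(u)\,du\ge(v_2-v_1)v_1^r\,e^{cm(v_1-v_0)}g(v_0)>0.$$
Since $\epsilon$ is arbitrary, $\mathbb E(s-Z_{j:m})_+=o(p_n)$. The right tail is symmetric, using $t\in\operatorname{supp}H$ and $\nu_j<t-\eta$. Thus $e_n=o(p_n)$.

We now combine three estimates. First, $\mathbb E|Z_{j:m}-W_{j:m}|=e_n$, so admissibility gives
$$\phi_n(\nu_j)-\mathbb E\phi_n(W_{j:m})\le2e_n.$$
Second, by (7),
$$\mathbb Ef_n(W_{j:m})-f_n(x_n)\le-\eta p_n.$$
Third, $f_n(t)<f_n(x_n)$, so $f_n'$ is negative on a subset of $(x_n,t)$ of positive measure. Therefore $f_n'\le\Theta(f_n;(s,t))$ almost everywhere on $(s,x_n)$, and
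$$f_n(x_n)-f_n(\nu_j)\le\Theta(f_n;(s,t))\,\Delta_j.$$
The three left-hand sides sum to $\mathbb E\psi_n(W_{j:m})-\psi_n(\nu_j)$. Since $2e_n<\eta p_n$ for large $n$, the result follows. ∎

**Lemma 4.** *Take an admissible sequence and a bounded open interval $I$ with endpoints in $\operatorname{supp}H$. Suppose that $\phi_n\to\phi$ on $\bar I$, where $\phi$ is affine on the gaps of $H$ contained in $I$. If $\tau<a\le b<1-\tau$ and $a\le H_n\le b$ on $I$ for large $n$, then*
$$\Theta(\phi;I)\le C_\tau(b-a)\limsup_{n\to\infty}\Theta(\phi_n;I).$$

*Proof.* Suppose not. Choose $\theta>\limsup\Theta(\phi_n;I)$, $a'\in(\tau,a)$ and $b'\in(b,1-\tau)$ such that
$$\sigma:=C_\tau(b'-a')\theta<\Theta(\phi;I).$$
There are points of differentiability $x<y$ in $I$ with $\phi'(x)-\phi'(y)>\sigma$. Let $s$ be the largest point of $\operatorname{supp}H$ with $s\le x$, and let $t$ be the smallest one with $t\ge y$. Both lie in $\bar I$. Since $\phi$ is affine on gaps, its right derivative at $s$ is $\phi'(x)$ and its left derivative at $t$ is $\phi'(y)$.

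Choose $\lambda$ with $\phi'(y)+\sigma<\lambda<\phi'(x)$. There are then $s',t'\in(s,t)$ such that
$$\phi(s')-\phi(s)>\lambda(s'-s),\qquad\phi(t)-\phi(t')<(\lambda-\sigma)(t-t').\tag{8}$$
For each large $n$, take $\psi$ from part 1 of Lemma 2, with levels $a'$ and $b'$, and set $\psi_n(z)=\theta\psi(z)-\lambda z$. Then $-\lambda\le\psi_n'\le\sigma-\lambda$.

Put $f_n=\phi_n+\psi_n$. By (8), both $f_n(s')-f_n(s)$ and $f_n(t')-f_n(t)$ eventually exceed a positive constant. The $f_n$ have a common Lipschitz constant, so (7) holds for some $\eta>0$. For the rank given by Lemma 3, we eventually have $a'\le j/m\le b'$. Hence
$$\theta\Delta_j\le\mathbb E\psi_n(W_{j:m})-\psi_n(\nu_j)<\Theta(f_n;(s,t))\,\Delta_j\le\theta\Delta_j,$$
a contradiction. ∎

**Proof of Theorem 1.** We may assume that $\phi$ is $1$-Lipschitz. If the conclusion fails, there are $m_n\to\infty$ such that Jensen's inequality holds at all $(1/n)$-central ranks for the sample size $m_n$. Then $(H,\phi,m_n)$ is admissible. We show that $\phi$ is convex near every point of $I_H$, contrary to the hypothesis.

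Given $u\in(0,1)$, choose $\tau<a<u<b<1-\tau$ with $C_\tau(b-a)<1$. The interval $I=(H^{-1}(a),H^{-1}(b))$ has its endpoints in the support, and $a\le H\le b$ on it. If it is non-empty, Lemma 4 gives
$$\Theta(\phi;I)\le C_\tau(b-a)\,\Theta(\phi;I).$$
Since $\Theta(\phi;I)\le2$, the function $\phi$ is convex on $I$.

Let $x\in I_H$. If $x$ is not an atom of $H$, the interval obtained from $u=H(x)$ contains $x$, and we are done.

Suppose that $x$ is an atom. Using $u=H(x-)$ and $u=H(x)$, we find $0<a<H(x-)$ and $H(x)<b<1$ such that $\phi$ is convex on each of the non-empty intervals $(H^{-1}(a),x)$ and $(x,H^{-1}(b))$. Fix $\tau$ with $\tau<a<b<1-\tau$. Let $\lambda$ and $\lambda-\kappa$ be the left and right derivatives of $\phi$ at $x$. It remains to exclude $\kappa>0$.

Let $0<\epsilon<\kappa/4$. There are support points $s\in[H^{-1}(a),x)$ and $t\in(x,H^{-1}(b)]$ such that, almost everywhere,
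$$\lambda-\epsilon\le\phi'\le\lambda\ \text{ on }(s,x),\qquad\lambda-\kappa\le\phi'\le\lambda-\kappa+\epsilon\ \text{ on }(x,t).$$
Indeed, on each side either the support accumulates at $x$, or there is a gap adjacent to $x$, whose other endpoint we may take.

Define the convex function
$$\psi(z)=(\kappa-4\epsilon)(z-x)_+-(\lambda-2\epsilon)z.$$
The derivative of $f=\phi+\psi$ lies in $[\epsilon,2\epsilon]$ on $(s,x)$ and in $[-2\epsilon,-\epsilon]$ on $(x,t)$. Thus $x$ is the unique maximiser of $f$ on $[s,t]$, condition (7) holds, and $\Theta(f;(s,t))\le4\epsilon$. Apply Lemma 3, and then part 2 of Lemma 2 with levels $\tau$ and $1-\tau$. We obtain
$$(\kappa-4\epsilon)\,\mathbb E(W_{j:m}-x)_+<4\epsilon\Delta_j\le4\epsilon C_\tau\,\mathbb E(W_{j:m}-x)_+.$$
Since $\tau$ does not depend on $\epsilon$, this is impossible for small $\epsilon$. ∎

### A.3 Comparing two distributions

Let $F,G\in\mathcal M$, with $G$ non-degenerate. We parametrise their quantile-quantile curve by the sum of its coordinates, a device familiar from monotone operator theory (Minty, 1962). Define $H\in\mathcal M$ by
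$$H^{-1}=F^{-1}+G^{-1}.$$
The rule $\phi(H^{-1}(u))=G^{-1}(u)$ defines an increasing $1$-Lipschitz function on the range of $H^{-1}$. Extend it by continuity to $\operatorname{supp}H$, affinely across the gaps, and by constants outside the convex hull of the support. The function $\phi^*(z)=z-\phi(z)$ is also increasing, $1$-Lipschitz and affine on gaps.

If $z\in I_H$ and $u=H(z)$, then $0<u<1$ and $H^{-1}(u)\le z\le H^{-1}(u+)$. Hence, for some $\lambda\in[0,1]$,
$$\phi^*(z)=(1-\lambda)F^{-1}(u)+\lambda F^{-1}(u+),\qquad\phi(z)=(1-\lambda)G^{-1}(u)+\lambda G^{-1}(u+).\tag{9}$$
Moreover, if $Z\sim H$ and $z=\mu_{j:m}(F)+\mu_{j:m}(G)=\mathbb EZ_{j:m}$, then $z\in I_H$ and
$$\mathbb E\phi(Z_{j:m})-\phi(z)=\mu_{j:m}(G)-\phi(z)=\phi^*(z)-\mu_{j:m}(F).\tag{10}$$

**Proof of Theorem 2.** If $\phi$ were affine on $I_H$, its slope would lie in $(0,1)$, because both distributions are non-degenerate. This would give $F\in\mathcal G$. So one of $\phi$ and $\phi^*$ is not convex on $I_H$. Exchanging $F$ and $G$ if necessary, we may assume that it is $\phi$.

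By Theorem 1 and (10), for every large $m$ there are a rank $j$ and a point $z\in I_H$ such that
$$\mu_{j:m}(F)>\phi^*(z),\qquad\mu_{j:m}(G)<\phi(z),\tag{11}$$
with both expectations finite. Take $u$ and $\lambda$ from (9). By the central limit theorem for the binomial distribution, there are ranks $k_n$ with
$$k_n/n\to u,\qquad\mathbb P(B_{k_n:n}>u)\to\lambda.$$
The variables $B_{k_n:n}$ converge to $u$ in probability, and $\mathbb E[(B_{k_n:n}(1-B_{k_n:n}))^{-2r}]$ is bounded for large $n$, for each fixed $r$. Uniform integrability and (9) give
$$\mu_{k_n:n}(F)\to\phi^*(z),\qquad\mu_{k_n:n}(G)\to\phi(z).$$
Together with (11), this proves the theorem. ∎

**Proof of Theorem 3.** Now $G^{-1}$ is continuous and strictly increasing. Therefore $H$ is continuous, and (9) shows that $\phi=G^{-1}\circ H$ on $I_H$. In particular, $\phi$ maps $I_H$ onto the open interval $I_G$.

Suppose that $\phi$ is convex or concave on $I_H$. It is then strictly increasing there, since otherwise it would attain its infimum or its supremum. Its inverse is $y\mapsto y+F^{-1}(G(y))$. Consequently,
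$$\phi\text{ convex on }I_H\ \Longrightarrow\ F\in\mathcal F_G^{cx},\qquad\phi\text{ concave on }I_H\ \Longrightarrow\ F\in\mathcal F_G^{cv}.\tag{12}$$

Let $u=H(\mathbb EZ_{j:m})$. If the quantity in (10) is negative, then (9) gives $\mu_{j:m}(G)<G^{-1}(u)$ and $\mu_{j:m}(F)>F^{-1}(u)$. Thus
$$\mathbb E\phi(Z_{j:m})<\phi(\mathbb EZ_{j:m})\quad\Longrightarrow\quad\pi^G_{j:m}<u\le\mathbb P(X<\mu_{j:m}(F)).\tag{13}$$
If it is positive, then $\mu_{j:m}(G)>G^{-1}(u)$ and $\mu_{j:m}(F)<F^{-1}(u+)$, so that $\pi^F_{j:m}\le u<\pi^G_{j:m}$. In view of (12), the two assertions follow by applying Theorem 1 to $\phi$ and to $-\phi$. ∎

**Proof of Proposition 2.** Take a smooth function $\chi$, supported in $[-1/8,1/8]$, with $0\le\chi\le1=\chi(0)$ and $|\chi'|\le10$. We look for a quantile function of the form
$$q_m(u)=q(u)+\sum_{k=1}^mc_k\,\chi((m+1)u-k).$$
The equations $q_m(j/(m+1))=\mathbb Eq_m(B_{j:m})$, $j=1,\dots,m$, read $c-Dc=e$, where
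$$D_{jk}=\mathbb E\chi((m+1)B_{j:m}-k),\qquad e_j=\mathbb Eq(B_{j:m})-q\Big(\frac j{m+1}\Big).$$
The density $g$ of $(m+1)B_{j:m}$ is unimodal and bounded by $1$, so $\sum_{k\in\mathbb Z}g(x+k)\le2$ for all $x$. Integrating over $[-1/8,1/8]$ shows that the non-negative matrix $D$ has row sums at most $1/2$. Also,
$$|e_j|\le\tfrac12\|q''\|_\infty\operatorname{Var}B_{j:m}\le\frac{\|q''\|_\infty}{8(m+2)}.$$
Hence the system has a solution with $\|c\|_\infty\le\|q''\|_\infty/(4(m+2))$. The added terms have disjoint supports, which gives the stated bound on $q_m-q$. It also gives $|q_m'-q'|\le\frac52\|q''\|_\infty\le\frac56\min q'$. Thus $q_m'>0$, and the CDF with quantile function $q_m$ has the required properties. ∎

**Proof of Theorem 4.** The map $F\mapsto F(\mu_{j:m}(F)-)$ is lower semicontinuous on $\mathcal K(M,r)$ for $r<j\le m-r$. So each $\mathcal A_m$ is weakly compact. For $F\in\mathcal K(M,r)$, with $H$ and $\phi$ as above, put
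$$\theta_F(a,b)=\Theta\big(\phi;(H^{-1}(a),H^{-1}(b))\big)\le1.$$

Suppose that $F_n\in\mathcal A_{m_n}$, $m_n\to\infty$ and $F_n\to F$ weakly. By (13), the associated sequence $(H_n,\phi_n,m_n)$ is admissible, with limit $H$. Since $H$ is continuous, $H_n\to H$ uniformly.

Let $\tau<a'<a<b<b'<1-\tau$. On $[H^{-1}(a),H^{-1}(b)]$ we eventually have $a'<H_n<b'$. Hence this interval is contained in $[H_n^{-1}(a'),H_n^{-1}(b')]$, and $\phi_n=G^{-1}\circ H_n\to\phi$ on it. Lemma 4 gives
$$\theta_F(a,b)\le C_\tau(b'-a')\limsup_{n\to\infty}\theta_{F_n}(a',b').\tag{14}$$
Let $\mathcal A_\infty$ be the set of all limits $F$ of such sequences. Using $\theta_{F_n}\le1$ in (14), and letting $a'\uparrow a$ and $b'\downarrow b$, we obtain
$$\theta_F(a,b)\le C_\tau(b-a)\qquad\text{for }F\in\mathcal A_\infty\text{ and }\tau<a<b<1-\tau.\tag{15}$$

Suppose that the theorem fails. By compactness, there are $\epsilon>0$, integers $m_i\to\infty$ and CDFs $F_i\in\mathcal A_{m_i}\cap\mathcal A_\infty$ with $d_L(F_i,\mathcal F_G^{cx})\ge\epsilon$. We may assume that $F_i\to F$, so that $d_L(F,\mathcal F_G^{cx})\ge\epsilon$. Apply (14) to this sequence, and bound its right-hand side by (15). This gives
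$$\theta_F(a,b)\le C_\tau^2(b-a)^2,\qquad\tau<a<b<1-\tau.$$
Cover $(a,b)$ by at most $N$ overlapping open subintervals of length at most $2/N$. As $H^{-1}$ is strictly increasing, the corresponding intervals in $I_H$ also overlap. Subadditivity gives $\theta_F(a,b)\le4C_\tau^2/N$ for every $N$. Hence $\phi$ is convex on $I_H$, and $F\in\mathcal F_G^{cx}$ by (12), a contradiction. ∎

### A.4 The tests

**Proof of Proposition 3.** Take a sample $Y_1,\dots,Y_n$ from $G$ and put $X_i=F^{-1}(G(Y_i))$. The function $\widetilde{\mathbb F}_n^{-1}\circ\widetilde{\mathbb G}_n$ is the linear interpolant of $F^{-1}\circ G$ at the $Y_i$, so it is concave. The numbers $\mu_{j:m}(\mathbb F_n)$ and $\mu_{j:m}(\mathbb G_n)$ are averages of the $X_{i:n}$ and of the $Y_{i:n}$, with the same weights. Jensen's inequality therefore gives
$$\widetilde{\mathbb F}_n(\mu_{j:m}(\mathbb F_n))\le\widetilde{\mathbb G}_n(\mu_{j:m}(\mathbb G_n)),$$
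simultaneously for all $j$ and $m$. Thus $T_S(\mathbb F_n)\le T_S(\mathbb G_n)$ almost surely. ∎

**Proof of Proposition 4.** By (2) and the strong law of large numbers, for a suitable $M$ we almost surely have $\mathbb G_n\in\mathcal K(M,r)$ for all large $n$. Weak continuity gives $\mu_{j:m}(\mathbb G_n)\to\mu_{j:m}(G)$ almost surely for $r<j\le m-r$. By the Glivenko–Cantelli theorem, $T_m(\mathbb G_n)\to0$ almost surely for every $m$. Since $T_m\le m$, dominated convergence yields $T_S(\mathbb G_n)\to0$ almost surely. Hence $c_{n,\alpha}\to0$.

Choose an integer $r'\ge r$ with $\mathbb E|X|^{1/r'}<\infty$. Take $\gamma$ and $m_0$ from Theorem 3, enlarging $m_0$ so that $\gamma m_0>r'$. If $m\in S$ and $m\ge m_0$, there is a rank $j$ with $r'<j\le m-r'$ and $\pi^F_{j:m}>\pi^G_{j:m}$. The argument of the previous paragraph, applied to $F$ and this rank, shows that almost surely
$$\liminf_{n\to\infty}T_S(\mathbb F_n)\ge\omega_m\big(\pi^F_{j:m}-\pi^G_{j:m}\big)>0.$$
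Therefore the rejection probability tends to $1$. ∎
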